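# Lower Bounds for Pruning in Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prune-and-search algorithm asks on which side of a few test lines the optimum lies, and discards the given lines that miss the resulting cell. We study how much $m$ tests can discard when all are chosen before any is answered. We construct arrangements of lines in which, for every choice of tests, some cell retains a fraction $\Omega((\log m/\log\log m)^4/m)$ of the lines. For planes in $\mathbb R^3$ the fraction is $\Omega(m^{-2/3})$. Hence weak $\varepsilon$-cuttings can require $\varepsilon^{-1}\log^{4-o(1)}(1/\varepsilon)$ lines in the plane and $\Omega(\varepsilon^{-3/2})$ planes in space. To our knowledge these are the first superlinear lower bounds for weak cuttings. The spatial example has integer coefficients of polynomial size, and we show that lines with such coefficients always have weak cuttings of nearly linear size.

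## 1 Introduction

Let $H$ be a set of $n$ hyperplanes in $\mathbb R^d$, and suppose we want to locate the minimum of a function in their arrangement. A *sidedness test* reports on which side of a chosen hyperplane the minimum lies. Langerman and Steiger [10, Lemma 7] base their planar algorithm on an equipartition: for $n$ lines in general position there are two test lines, each of whose quadrants is missed by at least $\lfloor n/4\rfloor$ of the given lines. So one round of two tests removes about a quarter of the input.

We ask how far this step can be improved by putting more tests in a round. Parallel lines show that $m$ tests must leave a fraction of about $1/m$. The question is whether general arrangements are worse. We use the following notions.

**Cell:** A cell of a finite set $G$ of hyperplanes is a component of $\mathbb R^d\setminus\bigcup G$. Cells are open, and the members of $G$ need not belong to $H$.

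**Weak cutting:** $G$ is a weak $\varepsilon$-cutting of $H$ if each of its cells meets at most $\varepsilon n$ members of $H$. We write $w_d(\varepsilon)$ for the least size that suffices for every $H$ in general position.

Weak cuttings were introduced by Har-Peled and Zheng [6], who proved $w_2(\varepsilon)=O(\varepsilon^{-3/2}\log^{3/2}(1/\varepsilon))$ and $w_d(\varepsilon)=O(\varepsilon^{-d})$. Our results are as follows.

**Theorem 1.** *For every sufficiently large $m$ there is a set $L$ of at most $41m$ lines in general position such that any $m$ lines have a cell that meets $\Omega((\log m/\log\log m)^4)$ members of $L$.*

**Theorem 2.** *For every $m\ge2$ there is a set $H$ of $O(m)$ planes in $\mathbb R^3$ such that any $m$ planes have a cell that meets more than $m^{1/3}$ members of $H$. The planes of $H$ can be taken either in general position or with integer coefficients of absolute value $m^{O(1)}$.*

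**Theorem 3.** *Let $U\ge2$ and $0<\varepsilon\le1/2$. Every set of non-vertical lines $ax+by+c=0$ with integers $|a|,|b|,|c|\le U$ has a weak $\varepsilon$-cutting of size $O(\varepsilon^{-1}\log^2U\,\log(\varepsilon^{-1}\log U))$.*

For coefficients polynomial in $1/\varepsilon$, the worst-case exponent of $1/\varepsilon$ is therefore exactly $1$ in the plane and at least $3/2$ in space. Theorem 3 also shows that Theorem 1 cannot be achieved with integer coefficients of polynomial size. For arbitrary real coefficients, gaps remain between our bounds and those of [6].

The constructions draw on recent lower bounds for weak $\varepsilon$-nets, where convex sets are pierced by points. Keller (see the account in [8]) mapped lines of a high-dimensional grid to planar parabolas. He [8] obtained a fourth power of the logarithm using six blocks of coordinates controlled by four indices, and we adopt that layout. Bhore, Browne and Zheng [4] obtained the exponent $3/2$ in $\mathbb R^3$ from a quadratic lift of a shifted grid of Elekes [5], and our Lemma 8 is a variant of their five-point lemma. Charging each piercing object for the points it removes is also common to these papers.

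We know of no reduction from weak nets to weak cuttings. A net point matters only when it lies in the convex hull of a chain of input points. The dual of a test line matters when it lies *outside* the hull, possibly at infinity. In particular, a single test can cut a whole family of parallel chains, so the planar construction must eliminate parallelism (Section 3.3).

Section 2 gives some consequences. Theorems 1 and 3 are proved in Section 3, and Theorem 2 in Section 4. Throughout, $[k]=\{1,\dots,k\}$, and we identify a hyperplane with an affine function that vanishes on it.

## 2 Some Consequences

Both lower bounds produce $O(m)$ hyperplanes together with a family of $k$-point sets, called *clusters*. Each point of a cluster lies on its own hyperplane, and any $m$ tests leave more than half of some cluster in a single cell (Lemma 4). In the plane $k=\Theta((\log m/\log\log m)^4)$, and in space $k=\Theta(m^{1/3})$.

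**1. Pruning in one round.** Repeating the equipartition of [10] uses $m$ adaptive tests to leave a fraction $2^{-\Omega(m)}$ of a large arrangement. A single round cannot even guarantee $O(1/m)$.

**Lemma 1.** *There is a constant $C$ such that, for large $m$ and every $n\ge Cm$, some $n$ lines in general position have the following property. For any $m$ tests there is a convex function whose minimum lies in a cell meeting $\Omega\big(\frac nm(\log m/\log\log m)^4\big)$ of the lines. For planes in $\mathbb R^3$ the corresponding bound is $\Omega(n/m^{2/3})$.*

*Proof.* Replace the hyperplanes of the construction by nearly equal bundles of nearby copies, which Lemma 4(ii) permits. Take the function to be the distance to a point of the cell given by that lemma. □

**2. Weak cuttings and corridors.** A corridor is the region between the lower and upper envelopes of a finite set of lines. Weak $\varepsilon$-nets for corridors [6] are dual to sets of lines that meet every convex polygon met by $\varepsilon n$ given lines.

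If highly concurrent lines and one-point polygons are allowed, superlinear bounds for that problem follow from the weak nets for lines studied by Alon [1] and by Balogh and Solymosi [3]. Such bounds cannot exceed $O(\varepsilon^{-1}\log(1/\varepsilon))$ [7], and they do not concern open cells.

**Lemma 2.** *As $\varepsilon\to0$,*
$$w_2(\varepsilon)=\Omega\Big(\frac1\varepsilon\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^4\Big)\qquad\text{and}\qquad w_3(\varepsilon)=\Omega(\varepsilon^{-3/2}).$$
*The first bound also holds for weak $\varepsilon$-nets for corridors.*

*Proof.* Apply Theorem 1 or 2 with $m$ a small constant times the asserted bound. Any $m$ tests then have a cell meeting more than $\varepsilon n$ of the $n=O(m)$ hyperplanes. In the plane, this cell contains a convex polygon that meets the same lines, and duality gives the last statement. □

**3. Halving and transversals.** A set of hyperplanes *halves* point sets $P_1,\dots,P_M$ if no cell contains more than half of any $P_i$. The hyperplanes may pass through the points. Equivalently, they must meet the convex hull of every majority of every $P_i$.

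The *fractional* version assigns nonnegative weights to hyperplanes so that each such hull is met by total weight at least $1$. The approximation algorithm of [6] rounds a relaxation of this kind, as does the theorem of Alon and Kalai [2] on hyperplane transversals.

**Lemma 3.** *For every large $t$ there are planar instances of fractional value at most $t$ that require $\Omega(t(\log t/\log\log t)^4)$ lines. In $\mathbb R^3$ there are instances of fractional value at most $t$ that require $\Omega(t^{3/2})$ planes.*

*Proof.* Take the clusters as the point sets, and give weight $2/k$ to each hyperplane of the construction. This is a fractional solution of value $O(m/k)$, while $m$ hyperplanes do not suffice. Choose $m$ to be a small constant times the asserted bound. □

## 3 Arrangements of lines

### 3.1 Clusters

Let $H$ be a finite list of hyperplanes in $\mathbb R^d$, with repetitions allowed. A *cluster* is a set of $k$ points, assigned to $k$ different entries of $H$, each point lying on its hyperplane. The *cost* of a nonzero affine function $g$ on a cluster $P$ is
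$$k-\max\big(|\{p\in P:g(p)>0\}|,\ |\{p\in P:g(p)<0\}|\big).$$
This is the number of points we must delete so that $g$ has one strict sign on the rest. Multiplying $g$ by a nonzero number does not change it.

**Lemma 4.** *Suppose there are $M>10m$ clusters, on which every nonzero affine function has total cost at most $5k$.*

*(i) Any $m$ hyperplanes have a cell containing more than half of some cluster.*

*(ii) Each $h\in H$ has a neighborhood $N_h$ with the following property. Any $m$ hyperplanes have a cell that, for more than $k/2$ entries $h$, meets every hyperplane in $N_h$.*

*Proof.* Any $m$ nonzero affine functions have total cost at most $5km<Mk/2$. So on some cluster their costs sum to less than $k/2$. Make all the corresponding deletions. More than $k/2$ points remain, and every function has one strict sign on them. This proves (i).

For (ii), normalize the coefficient vectors to unit length, so that the $m$-tuples of functions form a compact space. For each tuple, the signs just found persist on balls of some positive radius about the remaining points, and for all nearby tuples. By compactness, one radius $\rho$ works for all tuples. Let $N_h$ consist of the hyperplanes that meet the open $\rho$-ball about every cluster point assigned to $h$. □

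By (ii), general position can always be arranged afterwards. So it is enough to construct the clusters.

### 3.2 Directions and scales

Let $\mu$ be the largest integer for which $K^{6\mu}\le m$, where $k=\mu^4$ and $K=12k^2$. Then $\mu=\Theta(\log m/\log\log m)$. Let $K'$ be the least integer with $n=K^{6\mu-1}K'>40m$. Then $K'\ge K$ and $n\le41m$. Our lines will be indexed by the grid
$$Z=[K]^{6\mu-1}\times[K']\subset\mathbb R^{6\mu}.$$

Write the coordinates as $z_{\beta,r}$, with *block* $\beta\in[6]$ and *position* $r\in\{0,\dots,\mu-1\}$. For positions $a,b,i,j$, define
$$\nu=1+a+b\mu+i\mu^2+j\mu^3,\qquad v=e_{1,a}+\nu e_{2,a}+e_{3,b}+e_{4,i}+e_{5,j}+\nu e_{6,j}.$$
Let $V$ be the set of these $k$ *directions*. Their *labels* $\nu$ run through $[k]$.

A *run* in direction $v$ is a subset $\{z,z+v,\dots,z+(k-1)v\}$ of $Z$. Since $v$ has six nonzero entries, each at most $k$, there are at least $n(1-6k^2/K)=n/2$ such runs. Each meets fewer than $2k$ runs of the same direction. So for each $v$ we can choose at least $n/(4k)$ pairwise disjoint runs. In all we choose $M\ge n/4>10m$ runs, and each will give one cluster.

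Let $\Lambda$ be the set of lines of $\mathbb R^{6\mu}$ that contain a chosen run. Let $Z^+$ consist of $Z$ and all crossing points of lines of $\Lambda$. This set is finite, so we can fix $B\ge1$ such that
$$s^2\le B-1\quad\text{whenever } z\in Z^+,\ v\in V,\ z+sv\in Z. \tag{1}$$

Put $T=16kB$. Define a linear map $A$ and a quadratic map $Q$ from $\mathbb R^{6\mu}$ to $\mathbb R^2$ by
$$A(z)=\Big(\sum_rT^rz_{1,r},\ \ \sum_rT^rz_{2,r}-\sum_rT^{-1-r\mu}z_{3,r}\Big),$$
$$Q(z)=\Big(\sum_rT^{-r\mu^2}z_{4,r}\Big)\cdot\Big(\sum_rT^{-r\mu^3}z_{5,r},\ \ \sum_rT^{-r\mu^3}z_{6,r}\Big).$$

For $w\in\mathbb R^2$ write $\bar w=(w,0)\in\mathbb R^3$, and let $D_v$ denote the derivative in direction $v$. For a polynomial map $F:\mathbb R^{6\mu}\to\mathbb R^3$ of degree at most two, consider the linear forms
$$\psi_{z,v}(w)=\frac{\det(F(z),\,D_vF(z),\,\bar w)}{\det(F(z),\,D_vF(z),\,\bar Q(v))}.$$
These will measure the displacement of a test line relative to the size of a cluster. The next lemma says that one displacement has the right size for at most two directions.

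**Lemma 5.** *For all $F$ in some neighborhood of $F_*(z)=(A(z),1)$, and all $z\in Z^+$:*

*(i) the denominators above are nonzero, and the forms $\psi_{z,v}$, $v\in V$, are pairwise linearly independent;*

*(ii) for every $w\in\mathbb R^2$, at most two directions $v$ satisfy $1/2\le|\psi_{z,v}(w)|\le B$.*

*Proof.* Let $v$ have indices $a,b,i,j$ and label $\nu$, and put $\sigma_\nu=\nu-T^{-1-a-b\mu}$. Then
$$A(v)=T^a(1,\sigma_\nu),\qquad Q(v)=T^{-i\mu^2-j\mu^3}(1,\nu).$$
For $F=F_*$ this gives
$$\psi_{z,v}(w)=\frac{\det(A(v),w)}{\det(A(v),Q(v))}=T^\nu(w_2-\sigma_\nu w_1).$$
Any two of the $\sigma_\nu$ differ by at least $1/2$ and at most $k$. Thus (i) holds at $F_*$, and hence nearby.

Take three labels $\nu_1<\nu_2<\nu_3$, with forms $\psi_1,\psi_2,\psi_3$, and write $\psi_1=\kappa_2\psi_2+\kappa_3\psi_3$. At $F_*$, linear interpolation of $\sigma\mapsto w_2-\sigma w_1$ gives
$$|\kappa_2|,|\kappa_3|\le 2k/T=1/(8B).$$
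By (i) these coefficients depend continuously on $F$, so near $F_*$ their absolute values are less than $1/(4B)$. Then $|\psi_2(w)|,|\psi_3(w)|\le B$ implies $|\psi_1(w)|<1/2$. There are finitely many points $z$ and triples of labels, so one neighborhood serves for all. □

We shrink the neighborhood so that the third coordinate of $F(z)$ is positive on $Z^+$ and the first is positive on $Z$. Both conditions hold for $F_*$.

### 3.3 Removing accidental concurrences

Under $F_*$, all lines of $\Lambda$ with the same direction have parallel images. We now remove this coincidence, and all others that are not forced, while keeping the images straight.

Let $\mathcal P$ be the space of polynomials of degree at most two whose quadratic part vanishes on $V$. Such a polynomial is affine along every line of $\Lambda$. For $F\in\mathcal P^3$ and $\lambda=z+\mathbb Rv\in\Lambda$, the vector
$$n_\lambda=F(z)\times D_vF(z)$$
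is therefore independent of the choice of $z\in\lambda$. Note that $F_*\in\mathcal P^3$.

**Lemma 6.** *There is a map $F_0\in\mathcal P^3$, arbitrarily close to $F_*$, for which:*

*(i) every $n_\lambda$ has nonzero third coordinate;*

*(ii) the vectors $n_\lambda$ of any three distinct lines of $\Lambda$ without a common point are linearly independent.*

*Proof.* Let $\Phi:\mathbb R^{6\mu}\to\mathbb R^D$ list a basis of $\mathcal P$ that includes the constant $1$ and the coordinate functions. Every $F\in\mathcal P^3$ equals $\pi\Phi$ for a linear map $\pi:\mathbb R^D\to\mathbb R^3$. For $\lambda=z+\mathbb Rv$, let $E_\lambda$ be the two-dimensional space spanned by $\Phi(z)$ and $D_v\Phi(z)$.

We claim that for $\lambda\ne\lambda'$, every nonzero vector of $E_\lambda\cap E_{\lambda'}$ is a multiple of $\Phi(z)$ for a point $z\in\lambda\cap\lambda'$. This is clear if its entry for the constant $1$ is nonzero. Otherwise $D_v\Phi(z)$ and $D_{v'}\Phi(z')$ are proportional, where $\lambda=z+\mathbb Rv$ and $\lambda'=z'+\mathbb Rv'$. The coordinate functions show that $v=v'$ and that the two vectors are equal. With $y=z-z'$, we obtain
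$$D_vp(y)=0\quad\text{for every quadratic form $p$ that vanishes on }V. \tag{2}$$

Apply (2) to the products of two different coordinates of one block. This shows that $y$ is zero wherever $v$ is. Let $y_1,\dots,y_6$ be its six remaining entries.

Write $S_\beta$ for the sum of the coordinates in block $\beta$. If a linear form $g$ vanishes on $V$, then (2) for $p=S_1g$ gives $g(y)=0$. We apply this to $S_\beta-S_1$ for $\beta=3,4,5$, and to $S_\beta-W$ for $\beta=2,6$, where
$$W(z)=S_1(z)+\sum_r r\,(z_{1,r}+\mu z_{3,r}+\mu^2z_{4,r}+\mu^3z_{5,r}).$$
The form $W$ sends each direction to its label, so all five differences vanish on $V$. We get $y_3=y_4=y_5=y_1$ and $y_2=y_6=\nu y_1$. Thus $y=y_1v$ and $\lambda=\lambda'$, a contradiction. The claim follows.

Now take three distinct lines without a common point. By the claim, their spaces $E_1,E_2,E_3$ are distinct and have zero intersection. For each $j$, let $f_j$ range over the linear functionals on $\mathbb R^D$ that vanish on $E_j$.

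Let $\{i,j,l\}=\{1,2,3\}$. The restrictions of $f_j$ and $f_l$ to $E_i$ range over the annihilators of $E_i\cap E_j$ and $E_i\cap E_l$. These two subspaces are nonzero and together span the dual of $E_i$. So for a generic choice of $f_1,f_2,f_3$, the two restrictions are independent, for all three values of $i$. Then $\pi=(f_1,f_2,f_3)$ maps $E_1,E_2,E_3$ onto the three coordinate planes, whose normals are independent.

The determinant in (ii) is therefore a nonzero polynomial in $\pi$. So is the coordinate in (i), since $\pi$ can map $E_\lambda$ onto any plane. Finitely many nonzero polynomials are simultaneously nonzero on a dense set. □

### 3.4 Bending the lines

Fix $F_0$ as in Lemma 6, in the interior of the neighborhood of Lemma 5. For small $\delta>0$ put $F=F_0+\delta\bar Q$. The arrangement consists of the $n$ lines
$$\ell_z=\{x\in\mathbb R^2:\langle F(z),(x,1)\rangle=0\},\qquad z\in Z.$$
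The cluster of a chosen run in direction $v$ consists of the points with homogeneous coordinates $F(z)\times D_vF(z)$, for $z$ in the run. The point belonging to $z$ lies on $\ell_z$.

To compute with these points, let $\lambda=z+\mathbb Rv\in\Lambda$ with $z\in Z^+$. Put $p=F(z)$, $u=D_vF(z)$ and $r=\delta\bar Q(v)$. Then $F(z+sv)=p+su+s^2r$, and the point belonging to $z+sv$ has coordinates
$$y(s)=p\times u+2s\,p\times r+s^2\,u\times r. \tag{3}$$

As $\delta\to0$, each $y(s)$ tends to the vector $n_\lambda$ of $F_0$. By Lemma 6(i), the third coordinates within a cluster are then nonzero and have one sign. So the points are finite, and we can compute the cost of an affine function with coefficient vector $g$ from the signs of $\langle g,y(s)\rangle$.

By Lemma 5(i) the vectors $p,u,r$ are independent, and hence so are the three cross products in (3). It follows that the points of a cluster are distinct, and that $\langle g,y(s)\rangle$ is a nonzero polynomial of degree at most two. A run costs nothing unless its interval of parameters contains a root. The chosen runs on $\lambda$ are disjoint, so

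> (∗) every $g\ne0$ has total cost at most $2k$ on the clusters of one line $\lambda$.

**Lemma 7.** *For all sufficiently small $\delta$, every nonzero affine function has total cost at most $5k$.*

*Proof.* Otherwise there is a sequence $\delta\to0$ with unit vectors $g_\delta$ of larger cost. We may assume $g_\delta\to g$. A line $\lambda$ with $\langle g,n_\lambda\rangle\ne0$ eventually contributes nothing. Let $\Lambda_g$ be the set of the other lines. If $|\Lambda_g|\le2$, then (∗) bounds the cost by $4k$, a contradiction.

So $|\Lambda_g|\ge3$. By Lemma 6(ii), every three lines of $\Lambda_g$ have a common point. Hence they all pass through one point $z\in Z^+$. They have different directions, so there are at most $k$ of them.

Their vectors $n_\lambda$ are pairwise independent by Lemma 5(i), and are orthogonal to both $g$ and $F_0(z)$. Thus $g$ is proportional to $F_0(z)$. Rescale $g_\delta$ to have the same third coordinate as $p=F(z)$. Then
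$$g_\delta=p+\bar w,\qquad w\to0.$$

Consider $\lambda=z+\mathbb Rv\in\Lambda_g$. The determinant $\det(p,u,r)$ is $\delta$ times a quantity with a nonzero limit, and $|r|=O(\delta)$. So (3) gives
$$\frac{\langle g_\delta,y(s)\rangle}{\det(p,u,r)}=s^2+\theta_v+O(|w|),\qquad\text{where }\theta_v=\psi_{z,v}(w/\delta). \tag{4}$$
Only the finitely many $s$ with $z+sv\in Z$ matter, and for these the error is eventually less than $1/2$.

These values of $s$ are integers. Indeed, let $v'$ be the direction of another line of $\Lambda_g$. Some coordinate is $1$ in $v$ and $0$ in $v'$. That coordinate is constant along the other line, which contains grid points, so it is an integer at $z$. It is also an integer at $z+sv$.

There are now three cases.

- If $|\theta_v|>B$, then by (1) all values in (4) have the sign of $\theta_v$, and $\lambda$ contributes $0$.
- If $|\theta_v|<1/2$, then (4) is positive for $s\ne0$, and $\lambda$ contributes at most $1$.
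- Otherwise $\lambda$ contributes at most $2k$ by (∗). By Lemma 5(ii), this happens for at most two directions.

The total is at most $k+4k$, a contradiction. □

We have $n\le41m$ lines and more than $10m$ clusters of size $k=\mu^4$. Lemma 4 now gives Theorem 1. □

### 3.5 Lines with small coefficients

The construction above uses $k$ widely separated scales. With small coefficients there are few scales, and the tests can try them all. Grouping by order of magnitude is used in a related way by Kane, Lovett, Moran and Zhang [9].

Let $L$ be a set of $n$ lines as in Theorem 3. Write each as $y=\ell(x)=\alpha x+\beta$, and call $(\alpha,\beta)$ its dual point. Then $|\alpha|,|\beta|\le U$, and two lines can cross only at $|x|\le2U^2$. Put
$$J=\lceil\log_2(8U^4)\rceil,\qquad \gamma=\varepsilon/(8J+4).$$

By the $\varepsilon$-net theorem [7] there is a set $N\subseteq L$ of size $O(\gamma^{-1}\log\gamma^{-1})$ with the following property. If an intersection of at most three open or closed halfplanes contains no dual point of $N$, it contains at most $\gamma n$ dual points of $L$.

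Let $G$ consist of $N$, the vertical translates of its lines by $\pm2^j$ for $-J\le j<J$, and the four lines $x=\pm3U^2$ and $y=\pm4U^3$. This set has the required size. Let $C$ be one of its cells.

Suppose first that $C$ lies in $x>3U^2$. The lines of $L$ are linearly ordered there, and those meeting $C$ lie in an interval of this order containing no member of $N$. Such an interval is dual to a strip, so it has at most $\gamma n$ members. The case $x<-3U^2$ is the same. If $C$ lies in $|x|<3U^2$ and $|y|>4U^3$, it meets no line of $L$.

In the remaining case, choose $(x_0,y_0)\in C$ on no line of $L$. Put $h(\ell)=\ell(x_0)-y_0$, so that $0<|h(\ell)|\le2^J$. Divide the lines with $h>0$ into $2J+1$ classes, according to whether $h$ lies in $(0,2^{-J}]$ or in $(2^j,2^{j+1}]$ for $-J\le j<J$. Each class is dual to a strip.

Consider the class $(2^j,2^{j+1}]$. Suppose the slope of a member $\ell$ lies weakly between the slopes of two members $r_1,r_2\in N$ of the class. The test lines $r_1-2^j$ and $r_2-2^j$ pass above $(x_0,y_0)$, and hence above $C$. At $x_0$ they are below $\ell$. By the condition on slopes, $\ell$ is everywhere above their lower envelope, so it misses $C$.

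In the class $(0,2^{-J}]$ the dual points are collinear. For any three of them, the determinant with rows $(\alpha,\beta,1)$ is either zero or at least $U^{-3}$ in absolute value. It equals the determinant with rows $(\alpha,h,1)$, whose absolute value is at most $6U2^{-J}<U^{-3}$. A line whose dual point lies between those of two members of $N$ in this class is a convex combination of them, so it also misses $C$.

In each class, the lines that can meet $C$ therefore lie beyond the extreme members of $N$, unless the class has no member of $N$ at all. They are covered by two regions, each a strip or a strip cut by a halfplane, that contain no dual point of $N$. The lines with $h<0$ are treated symmetrically. At most $2(4J+2)\gamma n=\varepsilon n$ lines meet $C$, which proves Theorem 3. □

## 4 Arrangements of planes

In space, planes through a common point can all be tangent to a convex cone. A cluster can then be placed arbitrarily close to the apex. This lets us give every cluster its own scale without moving the planes.

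### 4.1 Lifting a grid

Let $k$ be the least integer with $k^3>10m$. As in Elekes [5], take the points $(i,j)\in[k]\times[k^2]$ and the lines $j=ai+b$ with $a\in[k]$ and integer $|b|<k^2$. There are fewer than $2k^3$ lines. Every point is on exactly $k$ lines, and every line contains at most $k$ points.

Change coordinates to
$$x=i+kj,\qquad y=j+\tau,$$
where $\tau$ is a positive integer chosen below. The grid points have distinct positive integer $x$-coordinates and positive $y$-coordinates. The lines become $y=sx+t$, with
$$s=\frac a{1+ak},\qquad t=\frac b{1+ak}+\tau.$$
Let $S$ be the set of these $k$ slopes, all of which are positive.

Lift a grid point $p=(x,y)$ to the *apex* $\hat p=(x,x^2,y^2)$. For real $s,t$, define the affine function
$$g_{s,t}(X,Y,Z)=s^2Y+2stX+t^2-Z.$$
Then $g_{s,t}(\hat p)=(sx+t)^2-y^2$.

Let $H$ consist of the planes $g_{s,t}=0$ for the lines above. They are distinct because the slopes are positive. Multiplying by $(1+ak)^2$ makes their coefficients integers, of size $k^{O(1)}$ provided $\tau\le k^{15}$.

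**Lemma 8.** *There is a $\tau\in[k^{15}]$ such that every nonzero affine function vanishing at five apexes is proportional to $g_{\sigma,t}$ for some real $\sigma\ge0$ and $t$.*

*Proof.* Work in the coordinates $(x,j)$, which do not depend on $\tau$. Five grid points with no three collinear determine a conic, whose equation is unique up to a factor. That equation is proportional to one of the form $q(x)-(j+\tau)^2$ for at most one $\tau$. There are fewer than $k^{15}$ five-point sets, so we can choose $\tau\in[k^{15}]$ different from all these values.

Let $g$ vanish at five apexes. Its coefficient of $Z$ is nonzero, since otherwise a nonzero polynomial in $x$ of degree at most two would have five roots. After scaling, $g(\hat p)=q(x)-y^2$ with $\deg q\le2$.

By the choice of $\tau$, three of the five grid points lie on a line $y=\sigma x+t$. Then $q(x)-(\sigma x+t)^2$ has three roots and is identically zero. So $g=g_{\sigma,t}=g_{-\sigma,-t}$. □

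### 4.2 Clusters at the apexes

For a grid point $p=(x,y)$ and a slope $s\in S$, put
$$d_{p,s}=\big(-s/y,\ \ 1-2xs/y,\ \ -s^2\big).$$
For every real $\sigma$, the function $g_{\sigma,\,y-\sigma x}$ vanishes at $\hat p$. Its linear part takes the following value at $d_{p,s}$:
$$\sigma^2\Big(1-\frac{2xs}y\Big)-2\sigma(y-\sigma x)\frac sy+s^2=(\sigma-s)^2. \tag{5}$$

For small $\eta>0$, define the cluster of $p=(x,y)$ to be
$$P_p=\{\hat p+\eta^{x}d_{p,s}:s\in S\}.$$
By (5), its point with index $s$ lies on the plane of $H$ that comes from the line of slope $s$ through $p$. So these are $k^3$ clusters of size $k$, and no two use the same power of $\eta$.

**Lemma 9.** *For all sufficiently small $\eta$, every nonzero affine function has total cost at most $5k$.*

*Proof.* Otherwise take a sequence $\eta\to0$ and normalized functions $g_\eta\to g\ne0$ of larger cost. A cluster with $g(\hat p)\ne0$ eventually costs nothing. If $g$ vanishes at no more than four apexes, the cost is at most $4k$, a contradiction. So by Lemma 8 we may assume, after scaling, that $g=g_{\sigma,t}$ with $\sigma\ge0$.

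Let $p=(x,y)$ satisfy $g(\hat p)=0$. Then $y=\pm(\sigma x+t)$, and $g=g_{\sigma_p,\,y-\sigma_px}$ with $\sigma_p=\pm\sigma$ accordingly. By (5),
$$\eta^{-x}g_\eta(\hat p+\eta^xd_{p,s})=\theta_p+(\sigma_p-s)^2+o(1),\qquad\text{where }\theta_p=\eta^{-x}g_\eta(\hat p).$$
Pass to a subsequence on which every $\theta_p$ has a limit in $[-\infty,\infty]$.

If the limit is infinite, $P_p$ eventually costs nothing.

If the limit is zero, $P_p$ eventually costs at most $1$, and it costs nothing unless $\sigma_p\in S$. When $\sigma_p\in S$ we have $\sigma_p>0$, so $p$ lies on the single line $y=\sigma x+t$, whose slope is in $S$. That line has at most $k$ grid points. These clusters therefore contribute at most $k$ together.

Finally, at most four points have a finite nonzero limit. Five apexes in $\mathbb R^3$ satisfy a nontrivial affine dependence, with coefficients $c_p$ independent of $\eta$. Applying $g_\eta$ to it gives
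$$\sum_pc_p\,\theta_p\,\eta^{x(p)}=0.$$
The exponents are distinct. If all five limits were finite and nonzero, the term of least exponent with $c_p\ne0$ would dominate the others, which is impossible.

The total cost is thus eventually at most $k+4k$, a contradiction. □

There are $k^3>10m$ clusters. By Lemma 4(i), any $m$ planes have a cell that meets more than $k/2>m^{1/3}$ members of $H$. Also $|H|<2k^3=O(m)$, and the coefficients are integers of size $m^{O(1)}$. Lemma 4(ii) gives the version in general position, and Theorem 2 follows. □
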